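# Rectangle Escape without Linear Programming: Short Proofs of 4-Approximability and NP-Completeness

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Rectangle Escape Problem (REP) asks us to extend each of $n$ rectangles to a side of an enclosing region so that the maximum density is as small as possible. Ma, Kong, Wong and Young proved that REP has a polynomial-time 4-approximation algorithm by solving and rounding a linear program. We obtain the same guarantee from a greedy rule and one double count. In each of $4n+1$ rounds, every rectangle takes the escape region holding the fewest pebbles, and a new pebble is dropped on a densest point. The best round is a 4-approximation. The proof uses no outside theorem, and with a standard plane sweep the algorithm takes $O(n^2\log n)$ time. We also give a short proof that REP is NP-complete for every fixed density bound $k\ge 2$.**

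## I. Introduction

Let $S$ be a collection of axis-parallel rectangles inside a rectangular region $R$. A rectangle *escapes* by being stretched left, right, up or down until it meets the boundary of $R$. The *density* of a point is the number of stretched rectangles that contain it. In the Rectangle Escape Problem (REP), all rectangles must escape, and the largest density is to be minimized.

Ma, Kong, Wong and Young [1] introduced REP as a model of bus routing on printed circuit boards. A rectangle encloses the pins of one bus, and the maximum density is a lower bound on the number of routing layers. Their main result is a deterministic polynomial-time 4-approximation. They also proved NP-completeness, with density bound 3.

Their algorithm solves a linear program (LP) with $O(n^2)$ constraints and rounds the largest variable of each rectangle up to 1. The rounding estimate is short, but the result rests on the polynomial-time solvability of linear programming. Ahmadinejad et al. [2] obtained ratio $1+\varepsilon$ for sufficiently large optimum, again by rounding an LP. Without an LP, Aghamolaei and Ghodsi [3] gave ratio 8 for pairwise disjoint rectangles and ratio 4 for unit grid squares. We know of no earlier LP-free proof of ratio 4 for general instances. As for hardness, [2] covers every bound $k\ge2$, even for disjoint rectangles. Hardness for unit squares and for restricted directions is treated in [4] and [5], respectively.

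This paper makes the following contributions:

- We prove the 4-approximation theorem for all instances by counting, with a new algorithm in place of LP rounding. There is no relaxation, solver or rounding step. As in [1], the ratio is $\alpha$ when each rectangle has at most $\alpha$ permitted directions.
- We prove NP-completeness for every fixed $k\ge2$. For $k=2$, the construction has one rectangle per variable, one per literal occurrence, and five others.
- For the weighted extension of REP, the same count gives ratio $\alpha$ for polynomially bounded integer weights, and ratio $(1+\varepsilon)\alpha$ for arbitrary nonnegative weights.

Two of our ingredients are borrowed. Choosing cheapest routes while raising the price of congested places is a familiar idea. It appears in fictitious play [6], in fractional packing algorithms [7], and in the history costs of the PathFinder router [8]. What we add is the count showing that $4n+1$ unit price increases suffice. Representing a clause by a row of three rectangles comes from [1]. The reductions in [1] and [2], however, use two rectangles per variable and a number of blocking rectangles that grows with the formula.

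Section II fixes notation. Section III proves NP-completeness. Section IV, which does not depend on Section III, proves the approximation theorem. Section V concludes.

## II. Problem Definition

Rectangles are closed and axis-parallel, and they may overlap or coincide. For a rectangle $r_i$ and a direction $d$, the *escape region* $r_{id}$ is $r_i$ together with its extension in direction $d$ to the boundary of $R$. A *solution* selects one escape region for each rectangle. Its value $d_{max}$ is the largest number of selected regions with a common point.

**RECTANGLE ESCAPE PROBLEM (REP)**
INSTANCE: Rectangles $r_1,\dots,r_n$ contained in a rectangle $R$.
QUESTION: Which solution has the least $d_{max}$?

We write $OPT$ for this least value.

A densest point of a given solution is easy to find. The regions through such a point intersect in a rectangle, whose lower left corner is also a densest point. Its coordinates are those of a left side and a bottom side of selected regions, so it suffices to test $n^2$ candidates. (If touching along an edge is not counted as overlap, test one interior point of each of the $O(n^2)$ cells cut out by the lines through the sides. The proofs below are unaffected.)

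## III. Proof of NP-Completeness

Fix an integer $k\ge2$.

**DECISION VERSION OF REP**
INSTANCE: An instance of REP.
QUESTION: Is $OPT\le k$?

This problem is in NP by the last paragraph of Section II. We reduce from 3SAT, the NP-complete problem of deciding whether a conjunction of three-literal clauses is satisfiable [9].

We first make each clause entirely positive or entirely negative. A clause with nonempty positive part $P$ and nonempty negative part $N$ is replaced by $(P\vee z)\wedge(N\vee\bar z)$, where $z$ is a new variable. This standard step preserves satisfiability. We then repeat literals so that each clause has exactly three. Call the resulting clauses $c_1,\dots,c_m$. Number the literal occurrences $1,\dots,3m$ so that the occurrences of each variable are consecutive.

Let $R=[0,3m+1]\times[-m-1,m+1]$, and place the following objects in it.

1) **Walls.** There are three horizontal segments spanning $R$, at heights $0$ and $\pm(m+1)$.
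2) **Bars.** A variable with occurrences $a,\dots,b$ gets the segment $[a,b]\times\{0\}$. The points $(0,0)$ and $(3m+1,0)$ are two further *dummy* bars.
3) **Tokens.** Occurrence $t$ in clause $c_j$ gets the point $(t,j)$ if $c_j$ is positive, and the point $(t,-j)$ if $c_j$ is negative.

To obtain proper rectangles, enlarge $R$ and every object by $1/4$ on all sides. This changes the value of no solution, because a common point of enlarged escape regions rounds to a common lattice point of the original ones. We may therefore argue with points and segments.

```
y = m+1   ======|========|========|======   wall
                |        |        |
y = j           o        O        o         tokens of c_j
                |        |        |
y = 0     *====[x]======[y]======[z]====*   wall and bars
```

Fig. 1. If all three bars of a positive clause escape upward, its middle token O is trapped.

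*Lemma 1:* The formula is satisfiable if and only if the constructed instance has $OPT\le2$.

*Proof:* (if part) Take a solution with $d_{max}\le 2$. No variable's bar escapes horizontally, since it would cover a dummy bar, which already lies on a wall. Make a variable true if its bar goes down, and false if its bar goes up.

Suppose some clause is false. By symmetry, let it be positive. The bars of its variables go up and cover all three of its tokens (Fig. 1). If the middle token escapes horizontally, it meets another token inside an escaped bar. If it escapes vertically, it meets a wall inside an escaped bar. Either way some point has density at least 3, a contradiction.

(only if part) Take a satisfying assignment. Send the bars of true variables down, all other bars up, and the walls left. In each clause, choose a true literal and send its token vertically away from the $x$-axis. The bar of that token goes the opposite way. Of the other two tokens, send the left one left and the right one right.

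The vertical escape regions are pairwise disjoint, since bars occupy disjoint sets of columns, tokens occupy distinct columns, and each chosen token avoids its own bar. The horizontal escape regions are pairwise disjoint too, since each wall and each clause has its own row. Hence $d_{max}\le2$. ■

The construction takes polynomial time, and adding $k-2$ copies of $R$ raises every density by exactly $k-2$. This proves the following theorem.

*Theorem 1:* For every fixed $k\ge2$, the decision version of REP is NP-complete.

## IV. The Algorithm

We state the algorithm, prove its ratio, and then consider weights.

### A. Dropping Pebbles

The algorithm marks congested points with pebbles. Pebbles are never removed, and several may lie on the same point. All ties are broken arbitrarily.

```
ALGORITHM PEBBLE(REP instance, number of rounds T):
  Start with no pebbles.
  for t = 1, ..., T do
      Each rectangle selects an escape region with the fewest pebbles.
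      Drop one pebble on a densest point of this solution.
  return the best of the T solutions.
```

### B. A 4-Approximation Algorithm

*Theorem 2:* For every REP instance, PEBBLE with $T=4n+1$ runs in polynomial time and returns a solution with $d_{max}\le4\,OPT$.

*Proof:* Each round takes polynomial time by Section II. Let $D_t$ be the value of the solution in round $t$. Say that the pebble of round $t$ *hits* the $D_t$ regions that are selected in that round and contain it.

Fix an optimal solution. Let $s_i$ be the final number of pebbles in the region that it selects for $r_i$. Each pebble lies in at most $OPT$ of these regions, so

$$\sum_{i=1}^n s_i\le T\cdot OPT .$$

Each escape region of $r_i$ is hit at most $s_i+1$ times. Indeed, after that many hits it holds more pebbles than the optimal region of $r_i$ ever will, so it is never selected again. Counting all hits gives

$$\sum_{t=1}^T D_t\;\le\;\sum_{i=1}^n4(s_i+1)\;\le\;4T\cdot OPT+4n\;<\;T\,(4\,OPT+1).$$

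Thus $D_t<4\,OPT+1$ for some $t$. Both sides are integers, so $D_t\le4\,OPT$. ■

For a fast implementation, keep a pebble counter for each of the $4n$ escape regions. Updating the counters and selecting regions takes $O(n)$ time per round. A largest pairwise intersecting subfamily of $n$ axis-parallel rectangles can be found in $O(n\log n)$ time [10]. Such a subfamily has a common point, which is a densest point. The total time is therefore $O(n^2\log n)$.

In the proof, 4 is merely the number of regions available to a rectangle. Replacing it by $\alpha$ gives the following.

*Corollary 1:* If each rectangle is restricted to a nonempty set of at most $\alpha$ directions, then PEBBLE with $T=\alpha n+1$, using only permitted regions, is an $\alpha$-approximation algorithm.

### C. Weighted REP

In the weighted extension from [1], a selected region $r_{id}$ adds a rational weight $w_{id}\ge0$ to the density of each of its points. We now let $r_i$ select a permitted direction that minimizes $w_{id}(q_{id}+1)$, where $q_{id}$ is the current number of pebbles in $r_{id}$. A densest point is still found among the candidates of Section II.

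*Theorem 3:* Suppose each rectangle has at most $\alpha$ permitted directions. Weighted PEBBLE achieves

1) ratio $\alpha$ with $T=\alpha nW+1$, if the weights are integers in $[0,W]$;
2) ratio $(1+\varepsilon)\alpha$ with $T=\lceil n/\varepsilon\rceil$, for arbitrary nonnegative weights and any $\varepsilon>0$.

*Proof:* Define $D_t$ and $s_i$ as before, and again let each pebble hit the regions selected in its round that contain it. Let $w_i^*$ be the weight of the optimal region of $r_i$. Then $\sum_i w_i^*s_i\le T\cdot OPT$.

Suppose $r_{id}$ is hit $h\ge1$ times. In the round of its last hit, it was selected while holding at least $h-1$ pebbles. The selection rule therefore gives $h\,w_{id}\le w_i^*(s_i+1)$. Summing over all permitted regions and dividing by $T$, we get

$$\min_t D_t\;\le\;\frac1T\sum_t D_t\;\le\;\alpha\,OPT+\frac{\alpha}{T}\sum_i w_i^* .$$

In case 1, the last term is less than 1 and all densities are integers. In case 2, it is at most $\varepsilon\alpha\,OPT$, because each $w_i^*\le OPT$. ■

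For unrestricted weights written in binary, LP rounding [1] achieves ratio exactly $\alpha$ in polynomial time. Theorem 3 does not recover that case of the weighted extension.

## V. Concluding Remarks

The 4-approximability of REP follows from one observation: a region holding more pebbles than the optimal region of the same rectangle is not selected. Geometry is needed only to locate a densest point and to test which regions contain it. NP-completeness likewise comes from a single configuration, the trapped middle token of a false clause. Our results are worst-case guarantees, and we have not tested PEBBLE on the industrial instances of [1].
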